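\documentclass[10pt,journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spr}{\operatorname{sp}}
\allowdisplaybreaks

\begin{document}

\title{Synchronized Queues with Three-Wise Independent Arrivals: A Stationary Lower Bound and a Non-Stationary Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of $d$ synchronized queues, fed by independent Bernoulli streams of a common rate below the service rate, empties infinitely often for $d\le 3$ and finitely often for $d\ge 4$. We ask how far the independence between the streams can be relaxed. For every $d\ge4$ we construct Bernoulli streams, any three of them independent, under which the batch empties infinitely often. The expected number of slots up to time $N$ in which all queues have equal length is of order $\log N$, the largest order that three-wise independence permits.

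No such example is jointly stationary. If $d\ge4$ Bernoulli streams are three-wise independent and jointly stationary, then almost surely the backlog eventually exceeds $\sqrt t/(\log t)^\gamma$, with an absolute constant $\gamma$. No Markov or mixing assumption is needed. For $d=3$, and without requiring stationarity, we also construct pairwise independent streams under which the batch empties only finitely often.
\end{abstract}

\begin{IEEEkeywords}
Synchronized Queues, Limited Independence, Collisions of Random Walks
\end{IEEEkeywords}

\section{Introduction}

A server of synchronized queues takes one customer from every queue at once. It therefore has no influence on the differences between the queue lengths, called the excess. That this prevents convergence to an equilibrium goes back to Harrison \cite{Harrison} and Latouche \cite{Latouche}. Schoeffauer and Wunder \cite{SW} give a finer classification for $d$ independent Bernoulli streams: the batch is null-recurrent for $d\in\{2,3\}$ and transient for $d\ge4$. Behind it lies the classical fact that three independent walkers on the line meet infinitely often, while four do not \cite{DE}.

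Streams that come out of a common network need not be independent, so it is natural to ask how much independence the threshold requires. If any four streams are independent, transience follows by ignoring the others. If only any three are independent, the same argument bounds the probability of zero excess at time $t$ by $O(1/t)$, which just fails to be summable. This paper settles that borderline case. In general the order of the resulting bound $O(\log N)$ on the expected number of returns is attained, in every dimension. For jointly stationary streams the excess is transient, and it escapes at the diffusive rate up to logarithms.

Earlier extensions of the collision problem change the graph or the environment, but keep the walkers conditionally independent \cite{BPS,DGP,CSW}. Transience criteria for dependent steps, such as those of \cite{PPS}, use a martingale structure. None is available here, since the joint past of the streams may reveal future arrivals. Closest in spirit are the walks with $k$-wise independent \emph{steps} of Benjamini, Kozma and Romik \cite{BKR}; see also \cite{Narayanan}. Our constraint is more rigid, because the entire joint law of any three walks is prescribed. We know of no earlier counterexample or transience theorem under this constraint.

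Several ingredients have precedents. Correcting marginals by inclusion--exclusion appears in \cite{BJ}, and \cite{GKZ} shows that consistent marginals with nearly constant densities have a common extension. Lemma~\ref{lem:complete} is a variant for densities that are far from constant. Concatenating pieces of random length, each followed by fresh randomness, is a device from \cite{BKR}. Lemma~\ref{lem:decor} is a quantitative analogue, for triples on the line, of the asymptotic independence of planar collision times in \cite{LZ}. The lower bound reads off distances from short-time transition probabilities, as in \cite{Varadhan}, and it uses the principle that holes at a positive fraction of scales lower the dimension of a set \cite{KR}.

Section~\ref{sec:model} states the results for the queues, and Section~\ref{sec:walk} gives quantitative versions for the excess. Section~\ref{sec:proof} contains the proofs.

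\section{System Model}
\label{sec:model}

We use the model of \cite{SW}, started empty and served whenever possible. The vector $q_t\in\mathbb N^d$ of queue lengths obeys
\begin{equation}
q_0=0,\qquad q_{t+1}=q_t-\one\,m_t\,\II[q_t\ge\one]+a_t .
\end{equation}
Here $\one=(1,\dots,1)$ and $\II$ denotes an indicator. The service variables $m_t$ are i.i.d.\ Bernoulli$(\bar m)$ and independent of the arrivals $a_t\in\{0,1\}^d$.

The $i$-th \emph{stream} is the sequence $(a^{(i)}_t)_{t\ge0}$. Throughout, each stream is i.i.d.\ Bernoulli$(p)$ with $0<p<\bar m\le1$. The arrivals are \emph{$k$-wise independent} if any $k$ streams, taken as whole sequences, are independent. They are \emph{stationary} if the vector sequence $(a_{t+1})_{t\ge0}$ has the same law as $(a_t)_{t\ge0}$. For instance, with $p=\frac12$, three independent streams together with
\[
a_t^{(4)}=a_t^{(1)}+a_{t+1}^{(2)}+a_{t+7}^{(3)} \bmod 2
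\]
are stationary and three-wise independent.

Since $(q_t)$ need not be a Markov chain, we define the two regimes directly. The batch is \emph{quasi-stable} if almost surely $q_t=0$ infinitely often, while $\PP[q_t=0]\to0$. It is \emph{unstable} if almost surely $q_t=0$ only finitely often. We write $\spr(z)=\max_i z_i-\min_i z_i$ for the spread of a vector.

\begin{theorem}
\label{th:main}
Let $0<p<\bar m\le 1$.
\begin{enumerate}
\item[(i)] There is an absolute constant $\gamma$ such that, for $d\ge4$ and all stationary three-wise independent arrivals, almost surely
\[
\max_i q_t^{(i)}\ \ge\ \spr(q_t)\ \ge\ \frac{\sqrt t}{(\log t)^{\gamma}}\qquad\text{for all large }t .
\]
\item[(ii)] For every $d\ge4$ there are three-wise independent arrivals for which the batch is quasi-stable.
\item[(iii)] For $d=3$ there are pairwise independent arrivals for which the batch is unstable.
\end{enumerate}
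\end{theorem}
\begin{proof}
The three parts are proved in Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C}.
\end{proof}

Thus, for $d\ge4$, the least order of independence that forces instability is four, while three suffices under stationarity. Some logarithmic loss in (i) occurs already for independent streams, by the Dvoretzky--Erd\H{o}s test \cite{DE}.

\section{Corresponding Random Walks}
\label{sec:walk}

Let $A_t=a_0+\dots+a_{t-1}$. Then $q_t-A_t$ is a multiple of $\one$, so $\spr(q_t)=\spr(A_t)$. A set of streams \emph{meets} at time $t$ if its coordinates of $A_t$ agree. When an initial offset $x\in\mathbb Z^d$ is specified, the term refers to $x+A_t$. Put
\[
R(t)=\PP[\spr(A_t)=0],\qquad P_{t,y}=\binom ty p^y(1-p)^{t-y},\qquad R_3(t)=\sum_y P_{t,y}^3 .
\]
Three-wise independence gives $R(t)\le R_3(t)$. Below, $c$ and $C$ denote positive constants that may depend on $d$ and $p$ and may change from line to line.

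\begin{theorem}
\label{th:walk}
Let $d\ge4$.
\begin{enumerate}
\item[(i)] There is an absolute $\varepsilon_0\in(0,1)$ such that all stationary three-wise independent arrivals satisfy
\begin{equation}
\label{eq:ball}
\sum_{t=N}^{3N-1}\PP[\spr(A_t)\le r]\le Cr^2\Big(\frac{r^2}{N}\Big)^{\varepsilon_0}
\end{equation}
for $N\ge2$ and $\log^2N\le r\le\sqrt N$. In particular, $\sum_tR(t)<\infty$.
\item[(ii)] All three-wise independent arrivals satisfy $\sum_{t=0}^NR(t)\le C\log N$ for $N\ge2$. Those constructed for Theorem~\ref{th:main}(ii) satisfy $\sum_{t=0}^NR(t)\ge c\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (ii) follows from \eqref{eq:llt} below. The rest is proved in Sections \ref{sec:A} and \ref{sec:B}.
\end{proof}

We collect some standard estimates. Let $\PP_0$ and $\EE_0$ refer to fully independent streams. For a triple $S$ of streams, let $Z_t=Z_t^S$ be the orthogonal projection of $(A_t^{(i)})_{i\in S}$ onto the plane $H=\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$. Under $\PP_0$ this is a centered aperiodic walk with bounded steps on a triangular lattice. It vanishes exactly when $S$ meets. By the local limit theorem, with some $\alpha=\alpha(p)>0$,
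\begin{equation}
\label{eq:llt}
P_{t,y}\le Ct^{-1/2},\qquad \PP_0[Z_t=z]\le C/t,\qquad R_3(t)=\alpha/t+O(t^{-3/2}).
\end{equation}
For a lattice vector $e$ with $|e|\le2$, Fourier inversion bounds $|\PP_0[Z_t=z+e]-\PP_0[Z_t=z]|$ by $Ct^{-3/2}$. After two integrations by parts it also gives the bound $Ct^{-1/2}|z|^{-2}$. Hence
\begin{equation}
\label{eq:grad}
\sum_{t\ge0}\big|\PP_0[Z_t=z+e]-\PP_0[Z_t=z]\big|\le \frac{C}{1+|z|}.
\end{equation}

Now allow any initial offset, and let $2\le t_0\le N$. The expected number of meetings of $S$ in $[t_0,2N]$ is at most $C\log(2N/t_0)$. Given a meeting in $[t_0,N]$, it is at least $c\log N$. Therefore
\begin{equation}
\label{eq:hit}
\PP_0\big[S\text{ meets in }[t_0,N]\big]\le C\,\frac{\log(2N/t_0)}{\log N}.
\end{equation}
For a pair $U$ of streams put $V_U(t)=\sum_{u=t_0}^t u^{-1/2}\,\II[U\text{ meets at }u]$. Meetings at two times $u\le u'$ have probability at most $Cu^{-1/2}(u'-u+1)^{-1/2}$, so
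\begin{equation}
\label{eq:V}
\EE_0\big[V_U(N)^2\big]\le C\log^2(2N/t_0).
\end{equation}

Finally, write $\EE_0[\,\cdot\mid U]$ for conditioning on the streams in a set $U$. The Hoeffding components of a function $g$ are
\[
g_{[T]}=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\EE_0[g\mid U].
\]
For every set $S$ of streams they satisfy
\begin{equation}
\label{eq:hoeff}
\EE_0[g_{[T]}\mid S]=g_{[T]}\,\II[T\subseteq S],\qquad \sum_{T\subseteq S}g_{[T]}=\EE_0[g\mid S].
\end{equation}

\section{Proof of Main Theorems}
\label{sec:proof}

The three cases can be read independently, and auxiliary notation is local to each.

\subsection{Case $d\ge4$, stationary arrivals}
\label{sec:A}

Dropping streams can only reduce the spread, so let $d=4$. A return of the excess between times $s$ and $t$ is a self-intersection of all four planar walks $Z^S$. The first lemma shows that the intersections of two planar paths reveal how far one of them has travelled. The four projections travel different distances, so their intersection patterns must disagree at most scales. The second lemma turns this into a polynomial gain.

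Let $W,W'$ be independent standard planar Brownian motions, with $W_0=0$ and $W'_0$ a given point of the unit disc. For $r,\tau>0$ and $v\ge0$ put
\begin{gather*}
\cN=\{(u,u'):|W_u-W'_{u'}|\le r\},\qquad T_\rho=\exp\exp\frac{\rho^2}{2\tau},\\
U_0(v)=[0,3\tau^2]\times[v,v+3\tau^2],\qquad U_1(v)=U_0(v)+(1,\tau).
\end{gather*}
For $e\in\{0,1\}$, let $U_e^\circ(v)$ be the square of side $\tau^2$ concentric with $U_e(v)$. Applied to a planar set, $|\cdot|$ denotes area.

\begin{lemma}
\label{lem:link}
Given $\theta,\delta\in(0,1)$ and $\rho\ge\delta$, there are $c_1,\tau_0>0$ such that, for $0<r\le\tau\le\tau_0$ and any $|W_0'|\le1$, the following two implications hold with probability at least $1-\theta$.
\begin{enumerate}
\item[(a)] If $|W_1|\le\rho-\delta$, then some $v\le T_\rho$ satisfies $|\cN\cap U_e^\circ(v)|\ge c_1r^2\tau^2$ for both $e=0$ and $e=1$.
\item[(b)] If $|W_1|\ge\rho+\delta$, then for every $v\le T_\rho$ one of $U_0(v),U_1(v)$ is disjoint from $\cN$.
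\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=T_\rho$. All limits refer to $\tau\to0$ and are uniform in $r$ and $W_0'$.

(a) For $e=0,1$, the path $g_u=(W_{e+\tau^2u}-W_e)/\tau$ is a standard Brownian motion. Choose $h=h(\theta)$ such that, with probability at least $1-\theta/2$, both paths satisfy
\[
\max_{u\le2}|g_u|\le h,\qquad \iint_{[1,2]^2}\log^+\frac1{|g_u-g_{u'}|}\,du\,du'\le h .
\]
Condition on such a $W$ with $|W_1|\le\rho-\delta$. For a Brownian motion $Y$ started in the unit disc and for $s\le1$, set
\[
M=s^{-2}\,\big|\{(u,u')\in[1,2]^2:|g_u-Y_{u'}|\le s\}\big| .
\]
The Gaussian density gives $\EE M\ge c(h)$. The planar heat kernel at $z$, integrated over times in $[0,1]$, is at most $C(1+\log^+(1/|z|))$. The Markov property therefore gives
\[
\EE M^2\le C\iint_{[1,2]^2}\Big(1+\log^+\frac1{|g_u-g_{u'}|}\Big)du\,du'\le C(1+h).
\]
By the Paley--Zygmund inequality, $\PP[M\ge c_1]\ge c_1$ for some $c_1=c_1(h)>0$. Take $s=r/\tau$ and rescale. Whenever $|W'_{v+e\tau}-W_e|\le\tau$, the next $2\tau^2$ time units of $W'$ produce the inequality in (a) for that $e$ with probability at least $c_1$.

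A \emph{trial} starts at a stopping time $v$ with $|W'_v|\le\tau$ and lasts for time $2\tau$. It succeeds if both inequalities in (a) hold. With probability at least $c_1/2$, the first one holds and $|W'_{v+2\tau^2}|\le\delta/4$. Next require $|W'_{v+\tau}-W_1|\le\tau$, and then the second inequality. For small $\tau$, a trial succeeds with conditional probability at least
\[
\frac{c_1^2\,\tau}{4}\exp\Big(-\frac{(\rho-3\delta/4+\tau)^2}{2\tau-4\tau^2}\Big)\ \ge\ \exp\Big(-\frac{(\rho-\delta/2)^2}{2\tau}\Big).
\]
Run $k=\lceil\exp((\rho-\delta/4)^2/(2\tau))\rceil$ successive trials, each starting as early as possible. With probability $1-o(1)$ one of them succeeds.

It remains to bound the waiting times. From a point $z$, Brownian motion reaches radius $T^{1/8}$ before radius $\tau$ with probability at most $8\log^+(|z|/\tau)/\log T$. Its mean exit time from the larger disc is at most $T^{1/4}$. Hence each waiting time exceeds $\sqrt T$ with probability at most $C\log(1/\tau)/\log T$. Since $k\log(1/\tau)/\log T\to0$ and $k(\sqrt T+2\tau)\le T$, all trials start by time $T$ with probability $1-o(1)$.

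(b) With probability $1-o(1)$, $W$ moves by at most $\delta/8$ on each of $[0,3\tau^2]$ and $[1,1+3\tau^2]$. A violation of (b) then gives times $v_0\le T+1$ and $v_1\in[v_0,v_0+\tau+3\tau^2]$ with
\[
|W'_{v_0}|\le\delta/4,\qquad |W'_{v_1}|\ge\rho+3\delta/4 .
\]
Cut time into the intervals $[l\tau^2,(l+1)\tau^2]$. For $l\ge1$, the motion $W'$ visits the disc of radius $\delta/4$ during the $l$-th interval with probability at most $C/(l\tau^2)$. From its first visit in the interval containing $v_0$, it has to move by $\rho+\delta/2$ within time $\tau+4\tau^2$. By the strong Markov property and L\'evy's maximal inequality, the total probability is at most
\[
C\tau^{-2}\log(T/\tau^2)\,\exp\Big(-\frac{(\rho+\delta/2)^2}{2\tau+8\tau^2}\Big)=o(1). \qedhere
\]
\end{proof}

Let $\pi_i:\mathbb R^4\to H$ delete coordinate $i$ and project the remaining three orthogonally onto $H$.

\begin{lemma}
\label{lem:porous}
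Let $n>0$, and let $B^1,\dots,B^4$ be standard Brownian motions in $H$, coupled arbitrarily. Let $\Omega_0$ be an event on which some path $X$ in $\mathbb R^4$ satisfies $|B^i_t-\pi_iX_t|\le1$ for all $i$ and all $t\le6n$. Put
\[
\cE=\{(s,t):\max_i|B^i_t-B^i_s|\le1\},\qquad Q=\{(s,t):n\le s\le2n,\ n\le t-s\le3n\}.
\]
Then $\EE\big[\,|\cE\cap Q|\,;\Omega_0\big]\le Cn^{1-\varepsilon_0}$, with absolute constants $C$ and $\varepsilon_0\in(0,1)$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Let $\mu_i$ be area restricted to $\{(s,t):|B^i_t-B^i_s|\le1\}$. Fix absolute constants in the following order.
\begin{itemize}
\item Let $\lambda=10^4$.
\item Choose $\beta\le\frac12$ so that, with probability at least $199/200$, any two coordinates of a standard Gaussian vector in $H$ differ by an amount in $[2\beta,1/(2\beta)]$.
\item Let $\delta=\beta^3/12$ and $\mathcal R=\{\delta,2\delta,\dots\}\cap(0,2/\beta]$.
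\item Choose $c_1$ and $\tau\le\frac12$ so that Lemma~\ref{lem:link} applies to each $\rho\in\mathcal R$ with $\theta=1/(200\,\#\mathcal R)$. Let $T=T_{2/\beta}$.
\item Choose an integer $K\ge\max\{\lambda^2,\ \tau^{-2},\ 16\delta^{-2},\ 200(T+4)\}$.
\end{itemize}
Put $\ell_j=K^{2j}$ and $w_j=K^{2j-1}$, and let $J$ be maximal with $\ell_J\le n/4$. A \emph{$j$-cell} is a half-open square of the grid $\ell_j\mathbb Z^2$.

For $x=(s,t)\in Q$ and a scale $j\in\{1,\dots,J\}$, set $s'=s+\ell_{j-1}$, $t'=t+\ell_{j-1}$, $r=w_j^{-1/2}$ and
\[
W^i_u=r\,(B^i_{s'+w_ju}-B^i_{s'}),\qquad W'^{\,i}_u=r\,(B^i_{t'+w_ju}-B^i_{s'}).
\]
Note that $r\le\min\{\tau,\delta/4\}$. Call $j$ \emph{$i$-good} at $x$ if
\begin{enumerate}
\item[(G1)] $\mu_i(x+[-\ell_j,\ell_j]^2)\le\lambda\ell_j$;
\item[(G2)] $|W'^{\,i}_0|\le1$;
\item[(G3)] any two coordinates of $W^i_1$ differ by an amount in $[2\beta,1/(2\beta)]$;
\item[(G4)] the pair $W^i,W'^{\,i}$ satisfies (a) and (b) of Lemma~\ref{lem:link} for all $\rho\in\mathcal R$.
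\end{enumerate}
Call $j$ \emph{interior} at $x$ if $x+[0,(T+3)w_j]^2$ lies in the $j$-cell of $x$. Put $c_0=\min\{\frac12,c_1\tau^2/(\lambda K)\}$. A $j$-cell $\Gamma$ with $j\ge1$ is \emph{$i$-porous} if its $(j-1)$-cells that are disjoint from $\cE$ carry $\mu_i$-mass at least $c_0\mu_i(\Gamma)$.

\emph{Step 1: on $\Omega_0$, if $j$ is interior and $i$-good at $x$ for all four $i$, then the $j$-cell of $x$ is $i$-porous for some $i$.}

Let $z$ be $r(X_{s'+w_j}-X_{s'})$, shifted by a multiple of $\one$ to have coordinate sum zero. Then $|\pi_iz-W_1^i|\le2r$. By (G3), any two coordinates of $z$ differ by an amount in $[\beta,1/\beta]$, and so $|z|\le2/\beta$. Two coordinates have the same sign, so there are indices $i,k$ with $|z_i|\ge|z_k|+\beta$. The identity
\[
|\pi_iz|^2=|z|^2-\tfrac43z_i^2
\]
gives $|\pi_kz|-|\pi_iz|\ge\frac43\beta^2/(2|z|)\ge4\delta$. Thus $|W_1^k|-|W_1^i|\ge3\delta$. As $|W_1^k|\le2/\beta$ by (G3), some $\rho\in\mathcal R$ satisfies
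\[
|W_1^i|+\delta\le\rho\le|W_1^k|-\delta .
\]
Take $v$ from (a) for the index $i$, and apply (b) for the index $k$. For some $e$, the square $(s',t')+w_jU_e(v)$ is disjoint from $\cE$, while its central square has $\mu_i$-mass at least $c_1\tau^2w_j$. Since $\ell_{j-1}\le\tau^2w_j$, every $(j-1)$-cell meeting the central square is disjoint from $\cE$. These cells lie in the $j$-cell of $x$, whose mass is at most $\lambda Kw_j$ by (G1). So that cell is $i$-porous.

\emph{Step 2: for fixed $x=(s,t)\in Q$ and fixed $i$,}
\begin{equation}
\label{eq:bad}
\PP\big[\,|B^i_t-B^i_s|\le1,\ \text{more than $J/10$ scales are not $i$-good at $x$}\,\big]\le Ce^{-cJ}/n .
\end{equation}

This event involves $B^i$ alone. Given the increments of $B^i$ within time $\ell_J$ of $s$ and of $t$, the vector $y=B^i_t-B^i_s$ has density at most $1/(\pi n)$. It therefore suffices to prove a bound $Ce^{-cJ}$, uniformly in $|y|\le1$, when
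\[
Y_u=B^i_{s+u}-B^i_s,\qquad Y'_u=B^i_{t+u}-B^i_s\qquad(|u|\le\ell_J)
\]
are replaced by independent two-sided Brownian motions from $0$ and $y$. Let $\cF_j$ be generated by both paths on $[-\ell_j,\ell_j]$, and let it be trivial for $j<0$. For $0\le j\le J$ put
\[
\xi_j=\ell_j^{-1}\mu_i(x+[-\ell_j,\ell_j]^2)+\ell_j^{-1/2}\,|Y_{\ell_j}-Y'_{\ell_j}| .
\]
Let $\eta_0=\xi_0$. For $j\ge1$, define $\eta_j$ like $\xi_j$, but using the mass of the region between the squares of scales $j-1$ and $j$, and the increment of $Y-Y'$ over $[\ell_{j-1},\ell_j]$. Then $\xi_j\le\frac14\xi_{j-1}+\eta_j$.

If $\max(|u|,|u'|)=w>\ell_{j-1}$, then given $\cF_{j-2}$ the vector $Y_u-Y'_{u'}$ is Gaussian with variance at least $w/2$ in each direction. It lies in the unit disc with probability at most $1/w$. Integrating over $(u,u')$ and adding the increment term, we get $\EE[\eta_j\mid\cF_{j-2}]\le8+2=10$. The same bound holds for $j=0$.

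Let $\nu_k$ count the integers $l\ge0$ with $\eta_k>2^{l-1}\lambda$. Since $\xi_j\le\sum_{k\le j}4^{k-j}\eta_k$, the inequality $\xi_j>\lambda$ forces $\eta_k>2^{j-k-1}\lambda$ for some $k\le j$. So at most $\sum_{k=0}^J\nu_k$ indices have $\xi_j>\lambda$. Moreover $2^{\nu_k}\le1+4\eta_k/\lambda$. Separate even and odd $k$ by Cauchy--Schwarz and condition successively. This gives
\[
\PP\Big[\sum_{k=0}^J\nu_k>\frac J{40}\Big]\le2^{-J/80}\Big(1+\frac{40}\lambda\Big)^{(J+1)/2}\le Ce^{-cJ}.
\]
If $\xi_{j-1},\xi_j\le\lambda$, then (G1) and (G2) hold, because $K\ge\lambda^2$. Outside the event just bounded, they thus fail at no more than $J/20$ scales.

The event that (G2) holds at scale $j$ while (G3) or (G4) fails belongs to $\cF_j$. By the choice of $\beta$ and by Lemma~\ref{lem:link}, its probability given $\cF_{j-1}$ is at most $1/100$. By Azuma's inequality, it occurs more than $J/20$ times with probability at most $e^{-cJ}$. This proves \eqref{eq:bad}.

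\emph{Step 3: counting.}

Let $Q'$ be the union of the $J$-cells meeting $Q$. Its area is at most $Cn^2$, and $t-s\ge n/2$ on it. Hence $\PP[|B^i_t-B^i_s|\le1]\le1/n$ on $Q'$, and $\EE\mu_i(Q')\le Cn$.

For a uniform point of a $J$-cell, the base-$K^2$ digits of its coordinates with weights $\ell_0,\dots,\ell_{J-1}$ are independent and uniform. Scale $j$ is interior unless one of the two digits of weight $\ell_{j-1}$ takes one of its $K(T+4)$ largest values, which has probability at most $1/100$. So the points with more than $J/10$ non-interior scales form a deterministic subset of $Q'$ of area at most $Cn^2e^{-cJ}$.

Discard these points from $\cE\cap Q$, along with the points described in \eqref{eq:bad} for any $i$. The expected discarded area is at most $Cne^{-cJ}$. On $\Omega_0$, Step 1 applies to each remaining point at $J/2$ or more scales. So the point lies in at least $J/8$ cells that are $i$-porous for one and the same $i$.

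For a cell $\Gamma$, let $N_\Gamma(x)$ count the $i$-porous cells $\Gamma'\subseteq\Gamma$ that contain $x$. Then
\[
\int_{\cE\cap\Gamma}(1-c_0)^{-N_\Gamma(x)}\,dx\le\mu_i(\Gamma).
\]
This is clear for $0$-cells. It follows by induction on summing over the subcells that meet $\cE$, whose total mass is at most $(1-c_0)\mu_i(\Gamma)$ when $\Gamma$ is $i$-porous. The remaining points therefore have area at most $(1-c_0)^{J/8}\sum_i\mu_i(Q')$. As $J\ge c\log n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:walk}(i) and \ref{th:main}(i)]
Let $N$ be large and interpolate $A_t$ linearly. The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} couples a single stream with a standard Brownian motion $W$ so that
\[
\PP\Big[\max_{t\le6N}\big|A_t^{(i)}-pt-\sqrt{p(1-p)}\,W_t\big|>C\log N+y\Big]\le Ce^{-cy}\qquad(y>0).
\]
Put $h=4(r+3)/\sqrt{p(1-p)}$, $n=N/h^2$ and $X_t=A_{h^2t}/(4(r+3))$. For each triple, apply the coupling independently to its three independent streams, then rescale and project onto $H$. Realize the four resulting Brownian motions $B^i$ conditionally independently given the arrivals. Since $r\ge\log^2N$, the event $\Omega_0$ that $|B_t^i-\pi_iX_t|\le\frac14$ for all $i$ and $t\le6n$ has probability at least $1-N^{-2}$.

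Suppose that integers $s\in[N,2N)$ and $t\in[N,3N)$ satisfy $\spr(A_{s+t}-A_s)\le r$. On the unit-area parallelogram $s\le u<s+1$, $t\le u'-u<t+1$, we have $\spr(A_{u'}-A_u)\le r+3$. Because $|\pi_iz|\le\spr(z)$, this parallelogram lies in $h^2(\cE\cap Q)$ on $\Omega_0$. By stationarity, which is used only here, and by Lemma~\ref{lem:porous},
\[
N\sum_{t=N}^{3N-1}\PP[\spr(A_t)\le r]\le Ch^4(N/h^2)^{1-\varepsilon_0}+2 .
\]
This gives \eqref{eq:ball}. Taking $r=\log^2N$ and summing over powers of two gives $\sum_tR(t)<\infty$.

Now take $r=\sqrt N/(\log N)^{2/\varepsilon_0}$ and $k=\lfloor r^2/\log^2N\rfloor$. By Hoeffding's inequality, with probability $1-O(1/N)$ no stream deviates from its mean by more than $r/4$ over any interval of at most $k$ slots in $[0,3N]$. In that case, one time in $[N,2N)$ with spread at most $r/2$ produces $k$ times in $[N,3N)$ with spread at most $r$. By \eqref{eq:ball} and Markov's inequality, such a time exists with probability $O(\log^{-2}N)$. This is summable over powers of two. The Borel--Cantelli lemma gives Theorem~\ref{th:main}(i) with $\gamma=3/\varepsilon_0$.
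\end{proof}

\subsection{Case $d\ge4$, non-stationary arrivals}
\label{sec:B}

We plant a meeting of all $d$ streams with almost the probability with which three streams would meet anyway. We then adjust the remaining probability so that no triple can detect the change. To reach the order $\log N$, the losses have to be summable over successive blocks. Put $D=\binom d3$.

\begin{lemma}
\label{lem:complete}
Let $F\ge0$ be a function of finitely many slots, and let $0<\varepsilon<1$. Suppose that $\EE_0[F\mid S]\le1-\varepsilon$ for all triples $S$ and $\EE_0[F\mid U]\le\eta$ for all pairs $U$, where $2^{d+3}D\eta\le\varepsilon^D$. Then there is $F'\ge0$ with $\EE_0[F+F'\mid S]=1$ for all triples $S$.
\end{lemma}

\begin{proof}
Let $f_S=\EE_0[F\mid S]$ and $\Pi=\prod_S(1-f_S)\ge\varepsilon^D$. For $S'\ne S$ we have $\EE_0[f_{S'}\mid S]=\EE_0[F\mid S\cap S']\le\eta$. Hence
\[
(1-f_S)(1-D\eta)\le\EE_0[\Pi\mid S]\le1-f_S .
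\]
So $g=F+\Pi-1$ satisfies $|\EE_0[g\mid S]|\le D\eta$, and $|g_{[T]}|\le8D\eta$ for $|T|\le3$. The function $F'=\Pi-\sum_{|T|\le3}g_{[T]}$ is therefore nonnegative, and \eqref{eq:hoeff} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:decor}
Consider at most $2d$ independent streams without offset. For $0<\kappa<1$, $n\ge2$ and a triple $S$, put
\[
\xi_S=(1-\kappa)^{\#\{1\le u\le n\,:\,S\text{ meets at }u\}},\qquad \phi_n=\EE_0\xi_S .
\]
Then $\phi_n\ge(1-C\kappa)/(1+\alpha\kappa\log n+C\kappa)$, and every family $\mathcal S$ of distinct triples satisfies
\begin{equation}
\label{eq:decor}
\Big|\EE_0\prod_{S\in\mathcal S}\xi_S-\phi_n^{\#\mathcal S}\Big|\le C\kappa^2\log n .
\end{equation}
\end{lemma}

\begin{proof}
Define $\phi_0=1$ and $\phi_1$ by the same formula. Telescoping over the meetings gives $1=\phi_{2n}+\kappa\sum_{u=1}^{2n}R_3(u)\phi_{2n-u}$. Bound $\phi_{2n-u}$ by $\phi_n$ for $0\le u\le n$ and by $1$ otherwise. With \eqref{eq:llt}, this proves the first claim.

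Let $M_t^S\in[0,1]$ be the conditional expectation of $\xi_S$ given the first $t$ slots. For $1\le t\le n$, the same telescoping yields
\[
M_t^S=(1-\kappa)^{\#\{1\le u<t\,:\,Z^S_u=0\}}\,g_t(Z_t^S),\qquad g_t(z)=1-\kappa\sum_{u=0}^{n-t}\phi_{n-t-u}\,\PP_0[Z_u=-z].
\]
Since $M_{t-1}^S$ is the average of this expression over the last step, \eqref{eq:grad} gives $|M_t^S-M_{t-1}^S|\le C\kappa/(1+|Z^S_{t-1}|)$. Expand $\prod_SM_t^S$ in these increments. The linear terms have mean zero, so
\begin{equation}
\label{eq:cross}
\Big|\EE_0\prod_SM_t^S-\EE_0\prod_SM_{t-1}^S\Big|\le C\kappa^2\sum_{S\ne S'}\EE_0\,\frac1{(1+|Z_{t-1}^S|)(1+|Z_{t-1}^{S'}|)} .
\end{equation}

Write $S=\{i,j,k\}$ with $k\notin S'$. Then
\[
1+|Z^S|\ge c\,(1+|A^{(k)}-A^{(i)}|)^{2/3}\,(1+|A^{(j)}-A^{(i)}|)^{1/3},
\]
and likewise for $S'$ with an index $k'\notin S$. By \eqref{eq:llt}, $\EE_0(1+|A_{t-1}^{(k)}-y|)^{-2/3}\le Ct^{-1/3}$ uniformly in $y$. Integrating out the streams $k$ and $k'$ gives a factor $Ct^{-2/3}$. By Cauchy--Schwarz, the two remaining factors contribute $Ct^{-1/3}$. Thus \eqref{eq:cross} is at most $C\kappa^2/t$, and summing over $t$ proves \eqref{eq:decor}.
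\end{proof}

We call the arrivals \emph{fresh after} a random time $\sigma$ if, for each finite $t$, given $\sigma=t$ and the first $t$ slots, the later slots have law $\PP_0$.

\begin{lemma}
\label{lem:block}
Let $n$ be large, $\Lambda=\log n$, $N=\lceil n\exp(\Lambda^{1/4})\rceil$ and $b=1/(3D+3)$. Let $x\in\mathbb Z^d$ be an offset with $\max_i|x_i|\le\Lambda\sqrt n$. There are three-wise independent arrivals on $N$ slots and a random time $\sigma\in\{1,\dots,N,\infty\}$ such that all streams meet at $\sigma$ if it is finite, the arrivals are fresh after $\sigma$, and
\[
\PP[\sigma<\infty]\ge(1-C\Lambda^{-b})\,\Lambda^{-3/4}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\Lambda^{-b}$, $\kappa=1/(\varepsilon\Lambda)$, $\phi=\phi_n$ and $t_0=\lceil n\Lambda^6\rceil$. Lemma~\ref{lem:decor} gives
\begin{equation}
\label{eq:phi}
\phi\ge(1-C\varepsilon)\,\varepsilon/\alpha .
\end{equation}

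\emph{Step 1: a regular window.} Fix $t\in[t_0,N]$. Call the last $n$ slots before time $t$ the window, and evaluate each $\xi_S$ on the window read backwards. If $S$ meets at $t$, the exponent in $\xi_S$ is the number of its meetings in $[t-n,t)$.

Let $Y_S=\EE_0[\prod_{S'\ne S}\xi_{S'}\mid S]$. Estimate \eqref{eq:decor} applies to $\EE_0Y_S$. It also applies to $\EE_0Y_S^2$, because duplicating the streams outside $S$ produces $2(D-1)$ distinct triples. Hence
\[
\EE_0(Y_S-\phi^{D-1})^2\le C\kappa^2\Lambda=C\varepsilon^{3D+1}.
\]
Let $G$ be the event that $Y_S\le(1+\varepsilon)\phi^{D-1}$ for all $S$ and that each stream has within $\Lambda\sqrt n$ of $pn$ arrivals in the window. By \eqref{eq:phi} and the inequalities of Chebyshev and Hoeffding, $\PP_0[G^c]\le C\varepsilon^{D+1}$. With \eqref{eq:decor} we obtain
\begin{equation}
\label{eq:G}
\EE_0\Big[\II[G]\prod_S\xi_S\Big]\ge(1-C\varepsilon)\,\phi^D .
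\end{equation}

\emph{Step 2: planting a meeting at $t$.} Define
\[
F_t=(1-3\varepsilon)\,\kappa\,\phi^{1-D}\,\II[G]\,\prod_S\xi_S\sum_{|y-pt|\le\Lambda\sqrt t}P_{t,y}^{\,3-d}\;\II[x+A_t=y\one].
\]
Suppose that stream $i$ has $w$ arrivals in the window, where $|w-pn|\le\Lambda\sqrt n$. Given the window, it ends at $y$ with probability
\begin{equation}
\label{eq:ratio}
P_{t-n,\,y-x_i-w}=(1+O(1/\Lambda))\,P_{t,y}.
\end{equation}
Indeed, by Stirling's formula both probabilities equal their Gaussian approximations up to factors $1+O(\Lambda^3/\sqrt t)$. The logarithms of these approximations differ by $O(\Lambda^2\sqrt{n/t})=O(1/\Lambda)$.

The values of $y$ omitted from $F_t$ contribute $O(e^{-2\Lambda^2}/t)$ to $R_3(t)$. So \eqref{eq:llt} and \eqref{eq:phi}--\eqref{eq:ratio} give $\EE_0F_t\ge(1-C\varepsilon)\kappa\phi\alpha/t\ge(1-C\varepsilon)/(\Lambda t)$. Consequently
\begin{equation}
\label{eq:mass}
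\sum_{t=t_0}^N\EE_0F_t\ge(1-C\varepsilon)\,\Lambda^{-3/4}.
\end{equation}
To compute marginals, integrate out the streams outside a triple $S$: first their slots before the window, using \eqref{eq:ratio}, and then their windows, using the bound on $Y_S$ in $G$. This gives
\begin{equation}
\label{eq:triple}
\EE_0[F_t\mid S]\le(1-\varepsilon)\,\kappa\,\xi_S\,\II[S\text{ meets at }t].
\end{equation}
Integrating out one more stream, we get for every pair $U$
\begin{equation}
\label{eq:pair}
\EE_0[F_t\mid U]\le C\kappa\,t^{-1/2}\,\II[U\text{ meets at }t].
\end{equation}

\emph{Step 3: truncation.} Let $E_t$ be the event that no triple meets in $[t_0,t-n)$ and that $V_U(t)\le\Lambda^{1/2}$ for every pair $U$. Put $F=\sum_{t=t_0}^NF_t\,\II[E_t]$.

At the $(l+1)$-th meeting time $t$ of $S$ in $[t_0,N]$, the first condition for $S$ forces $\xi_S\le(1-\kappa)^l$. Hence \eqref{eq:triple} gives
\[
\EE_0[F\mid S]\le(1-\varepsilon)\sum_{l\ge0}\kappa(1-\kappa)^l=1-\varepsilon .
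\]
The second condition and \eqref{eq:pair} give $\EE_0[F\mid U]\le C\kappa\Lambda^{1/2}=C\varepsilon^{(3D+1)/2}$. For large $n$, Lemma~\ref{lem:complete} therefore supplies a function $F'$.

We bound the mass lost in the truncation. By \eqref{eq:triple}, the strong Markov property at the first meeting, and \eqref{eq:hit}, the first condition removes at most
\[
\sum_S\kappa\,\PP_0\big[S\text{ meets in }[t_0,N]\big]\sum_{u=n}^NR_3(u)\le C\kappa\Lambda^{-3/4}\Lambda^{1/4}.
\]
By \eqref{eq:pair} and \eqref{eq:V}, the second removes at most
\[
\sum_UC\kappa\,\EE_0\big[V_U(N);\,V_U(N)>\Lambda^{1/2}\big]\le C\kappa .
\]
Since $\kappa\le\varepsilon\Lambda^{-3/4}$, estimate \eqref{eq:mass} leaves $\EE_0F\ge(1-C\varepsilon)\Lambda^{-3/4}$.

Define the joint law of the arrivals and $\sigma$ by the following densities with respect to $\PP_0$: $F_t\,\II[E_t]$ on $\{\sigma=t\}$, and $F'$ on $\{\sigma=\infty\}$. Every triple then has its $\PP_0$-law. The arrivals are fresh after $\sigma$, because $F_t\,\II[E_t]$ depends only on the first $t$ slots.
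\end{proof}

\begin{proof}[Proof of Theorems \ref{th:walk}(ii) and \ref{th:main}(ii)]
We first build one \emph{cycle}, of random length $\sigma$. Fix a large $n_0$, and put $\Lambda_j=\log n_j$ and $n_{j+1}=n_j+\lceil n_j\exp(\Lambda_j^{1/4})\rceil$. Sample the first $n_0$ slots from $\PP_0$. If the first slot has no arrivals, set $\sigma=1$.

If the cycle has not ended by time $n_j$ and $\spr(A_{n_j})\le\Lambda_j\sqrt{n_j}$, sample the slots up to time $n_{j+1}$ by Lemma~\ref{lem:block}, with $n=n_j$ and offset $A_{n_j}-A_{n_j}^{(1)}\one$. End the cycle at the planted meeting if there is one. In all other cases sample these slots from $\PP_0$. Given the whole past, each triple has its $\PP_0$-law in each block. The resulting arrivals are thus three-wise independent, and they are fresh after $\sigma$.

Let $s_j=\PP[\sigma>n_j]$. By Lemma~\ref{lem:block} and Hoeffding's inequality for the single streams,
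\[
s_{j+1}\le\big(1-\Lambda_j^{-3/4}+C\Lambda_j^{-3/4-b}\big)s_j+2d\,e^{-\Lambda_j^2/2}.
\]
We also have $\Lambda_{j+1}/\Lambda_j=1+\Lambda_j^{-3/4}+O(\Lambda_j^{-2})$, so $\Lambda_j$ is of order $j^{4/3}$ and
\[
\Lambda_{j+1}s_{j+1}\le\big(1+C\Lambda_j^{-3/4-b}\big)\Lambda_js_j+C\Lambda_j\,e^{-\Lambda_j^2/2}.
\]
Both error sequences are summable, so $\Lambda_js_j$ is bounded. It follows that
\begin{equation}
\label{eq:tail}
\PP[\sigma>t]\le C/\log t\qquad(t\ge2).
\end{equation}

Now concatenate independent cycles, with end times $0=T_0<T_1<\cdots$. By freshness, one cycle followed by independent $\PP_0$-slots gives each triple its $\PP_0$-law. By induction, so do $k$ cycles followed by such slots. This fixes the law of the first $k$ slots of the infinite concatenation, which is therefore three-wise independent.

All streams meet at every $T_k$. Let $\nu_N=\#\{k\ge0:T_k\le N\}$. The first $\nu_N$ cycle lengths, each truncated at $N$, sum to at least $N$. Wald's identity and \eqref{eq:tail} give
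\[
\sum_{t=0}^NR(t)\ge\EE\nu_N\ge\frac N{\EE\min(\sigma,N)}\ge c\log N .
\]
This proves Theorem~\ref{th:walk}(ii).

Since $\PP[q_t=0]\le R_3(t)\to0$, it remains to show that the batch empties infinitely often. Put
\[
Y_t^{(i)}=\max_{0\le s\le t}\ \sum_{u=s}^{t-1}\big(a_u^{(i)}-m_u\big).
\]
Looking back to the last time at which some queue was empty shows that $\min_iq_t^{(i)}\le1+\max_iY_t^{(i)}$. We claim that $(Y^{(i)}_{T_k})_k$ is tight for each $i$.

Let $\chi_l$ be the sum of $a_u^{(i)}-m_u$ over cycle $l$. Let $\zeta_l\ge0$ be the largest such sum over a final segment of that cycle. The pairs $(\chi_l,\zeta_l)$ are i.i.d. Reversing their order shows that $Y^{(i)}_{T_k}$ has the law of
\begin{equation}
\label{eq:loynes}
\max_{1\le l\le k}\,(\chi_1+\dots+\chi_{l-1}+\zeta_l).
\end{equation}
The following statements hold almost surely.
\begin{itemize}
\item $\chi_1+\dots+\chi_{l-1}\sim-(\bar m-p)T_{l-1}$, by the strong law for the i.i.d.\ sequence $a_u^{(i)}-m_u$.
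\item $\zeta_l\le Y^{(i)}_{T_l}=O(\log T_l)=O(l^2)$. Here we use the Borel--Cantelli lemma twice, with the uniform exponential tails of $Y_t^{(i)}$ and with \eqref{eq:tail}.
\item $T_l$ grows faster than any power of $l$. Indeed $\EE\nu_{2^j}\le Cj$ by \eqref{eq:llt}, so $\nu_{2^j}\le j^3$ for all large $j$.
\end{itemize}
The terms in \eqref{eq:loynes} thus tend to $-\infty$, which proves the claim.

All queues have equal length at $T_k$, so $(q_{T_k})$ is tight. Hence almost surely there is an integer $M$ with $q_{T_k}\le M\one$ infinitely often. From such a time, with conditional probability $((1-p)^d\bar m)^M>0$, the next $M$ cycles are single slots with no arrival and with $m_t=1$. The batch then empties. By L\'evy's zero--one law it empties infinitely often.
\end{proof}

\subsection{Case $d=3$}
\label{sec:C}

Here we suppress meetings instead of planting them. We sample the blocks $[2^j,2^{j+1})$ successively, using $\PP_0$ for the first slot and for small $j$. For large $j$, put $N=2^j$ and $t_0=\lceil N/j^6\rceil$. Measure time from the start of the block, and treat the past as a fixed offset.

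Let $L$ count the meetings of all three streams in $[t_0,N]$. By \eqref{eq:llt}, $\EE_0[L\mid U]\le CV_U(N)$ for each pair $U$. So the indicator
\[
f=\II\big[L\ge j^{3/4},\ V_U(N)\le j^{1/2}\text{ for all pairs }U\big]
\]
satisfies $\EE_0[f\mid U]\le\eta:=Cj^{-1/4}$. Its top Hoeffding component $\hat f=f_{[\{1,2,3\}]}$ therefore obeys $|\hat f-f|\le4\eta$. Sample the block with density
\[
1-\frac{\hat f}{1+4\eta}
\]
with respect to $\PP_0$. This density lies in $[0,2]$, and it is at most $8\eta$ where $f=1$. By \eqref{eq:hoeff}, each pair keeps its $\PP_0$-law given the past. The arrivals are thus pairwise independent.

Given the past, the new probability of $L>0$ is at most
\begin{equation}
\label{eq:three}
8\eta\,\PP_0[L>0]+2\,\PP_0[0<L<j^{3/4}]+2\sum_U\PP_0\big[L\ge j^{3/4},\,V_U(N)>j^{1/2}\big].
\end{equation}
By \eqref{eq:hit}, $\PP_0[L>0]\le C(\log j)/j$. Each term of the last sum is at most $Cj^{-5/4}\,\EE_0[V_U(N)^2]$, which \eqref{eq:V} controls.

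For the middle term, a meeting in the last $t_0$ slots has probability $O(j^{-6})$. If the first meeting occurs earlier and $L<j^{3/4}$, then one of the next $\lceil j^{3/4}\rceil$ return times exceeds $t_0/j$. By decomposition at the last visit, a return time exceeds $t$ with probability at most $1/\sum_{u\le t}R_3(u)\le C/\log t$. The middle term is hence at most $Cj^{-6}+Cj^{-1/4}\,\PP_0[L>0]$. Altogether, \eqref{eq:three} is $O(j^{-5/4}\log^2j)$, uniformly in the offset.

Finally, a meeting in the first $t_0$ slots of the block requires streams 1 and 2 to meet there. These two streams are independent. Their difference at the start of the block has point probabilities $O(N^{-1/2})$, and its maximal displacement over the next $t_0$ slots has mean $O(\sqrt{t_0})$. So this event has probability $O(j^{-3})$.

All these bounds are summable in $j$. Almost surely $\spr(q_t)=0$ only finitely often, which proves Theorem~\ref{th:main}(iii). \hfill$\square$

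\section{Conclusion}

For $d\ge4$ Bernoulli streams, the instability theorem of \cite{SW} extends to four-wise independence and, in general, no further. With three-wise independence, a batch of any size can be quasi-stable, and the expected number of returns of its excess can have the same order as for three independent streams. Joint stationarity rules this out and forces a backlog of at least $\sqrt t$ up to logarithms. For $d=3$, quasi-stability does not extend to general pairwise independent arrivals.

\section{Open Questions}

We have not treated arrivals that are stationary and only pairwise independent. Must the batch then be unstable for $d\ge4$, and quasi-stable for $d=3$? Lemma~\ref{lem:porous} does not apply, since the projections $Z^S$ need not be random walks.

Our constant $\varepsilon_0$ is extremely small. Four independent streams satisfy \eqref{eq:ball} with exponent $\frac12$, and we do not know whether that exponent holds for all stationary three-wise independent arrivals. It would also be of interest to find how the best constant $c$ in Theorem~\ref{th:walk}(ii) depends on $d$.

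\end{document}
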